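# The law of the optimal state under probability distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Liang and Xiong for behavioral control problems takes the regularity of the terminal law as a hypothesis. This paper asks how much regularity follows from optimality itself. The state is a positive scalar diffusion whose logarithm has nondegenerate controlled volatility and coefficients that are bounded together with two state derivatives. The control set is compact, and the terminal distortion $w$ has a continuous, integrable second derivative on $(0,1)$. Controlled laws in this class can be singular. We prove that every optimal law has a density on the ranks where $w''<0$. If the drift and the running rewards change at a bounded rate when the volatility is moved to its extreme values, every optimal law has a locally bounded density on the ranks where $w''\ne0$. Examples show that this density can be discontinuous, and that it can fail to exist if either the rate condition or the curvature of $w$ is removed.

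**Key words:** probability distortion, controlled volatility, absolute continuity, singular distribution, behavioral portfolio selection

**AMS subject classifications.** Primary 93E20; Secondary 60H10, 91G80.

## 1. Introduction

In cumulative prospect theory [20], the weight of an outcome depends on its rank. The marginal value of terminal wealth $x$ is $l'(x)w'(1-F_{X_T}(x))$, where $l$ is the utility and $w$ is the distortion. Its smoothness therefore depends on a distribution function which the investor chooses. In a complete market that choice is often irregular: the optimal payoffs of Jin and Zhou [12] and He and Zhou [11] can have atoms.

Liang and Xiong [14] derived a maximum principle for a general controlled diffusion with running and terminal distortions, assuming that $F_{X_T}$ is continuous. To support this assumption, their Remark 2.5(ii) asserts that $X_T$ has a density whenever $\ln X$ has bounded coefficients and nondegenerate volatility.

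Continuity does hold in that case; see McNamara [17], Martini [16] and Lemma 3.1 below. The density assertion is false. Its proof replaces a random factor by an upper bound inside the expectation of a complex variable, and Fabes and Kenig [8] constructed nondegenerate diffusions with singular laws. When the volatility bounds are far apart, a controller can even give an interval of length $r$ probability $r^\alpha$ with $\alpha$ close to zero; see Armstrong and Zeitouni [2].

A maximum principle, however, concerns an optimal control. So we ask: *does the optimal state have a density, even though other controlled states do not?*

**Example 1.1 (Investment with a position mandate).** An investor holds a fraction $\pi_t\in[\pi_0,\pi_1]$ of wealth in a stock, where $\pi_0>0$, and consumes at a relative rate $\nu_t\in[0,\nu_1]$. With constant market parameters and $\sigma_0>0$,
$$dX_t=X_t(\iota+\vartheta\pi_t-\nu_t)\,dt+X_t\sigma_0\pi_t\,dW_t .$$
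For some $0<\alpha<1$, the investor maximizes
$$\mathbb E\int_0^T(\nu_tX_t)^\alpha dt+\int_0^\infty w(\mathbb P\{l(X_T)>z\})\,dz .$$
Where $w$ is convex, a concentration of probability makes marginal utility fall steeply. The investor responds by lowering the volatility there, which increases the concentration. It is not obvious that this feedback stops short of a singular law.

We show that it does stop. In the class of problems specified in Section 2, optimal laws have locally bounded densities on the ranks where $w''\neq0$, provided that volatility has a bounded marginal price in the sense of (H.4). Without that proviso, the density survives on the concave ranks, while on the convex ranks optimality can force the law to be singular. The regularity comes from the distortion, since it fails for $w(p)=p$.

The closest results known to us need regularity that is unavailable here. Fournier and Printems [10] obtain densities from Hölder conditions on the volatility, whereas an optimal volatility may be discontinuous. For mean-field problems with controlled diffusion, Daudin [7] and Chowdhury, Jakobsen and Krupski [6] work with differentiable Hamiltonians and smoothing couplings. In our problem the second derivative of the coupling contains the unknown law itself. Ankirchner, Kazi-Tani, Wendt and Zhou [1] construct explicit equilibria of particular ranking games with diffusion control. Bounded densities have also been deduced from minimality for static interaction energies with Newtonian repulsion [5], which resemble our concave case. We know of no earlier general regularity theorem for optimal laws under distortion with constrained volatility.

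Section 2 states the problem and the results. Section 3 proves the regularity theorems. Section 4 applies them to Example 1.1 and constructs three counterexamples. Section 5 records what remains open.

## 2. Problem Formulation and Main Results

Let $W$ be a one-dimensional $\mathcal F_t$-Brownian motion on a filtered probability space satisfying the usual conditions. The filtration may be the Brownian one or a larger one. Let $U$ be a compact subset of a Euclidean space, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes.

The positive state solves $dX_t=b(t,u_t,X_t)dt+\sigma(t,u_t,X_t)dW_t$, with $\sigma>0$. We work with $Y=\ln X$:
$$dY_t=\beta(t,u_t,Y_t)\,dt+\sqrt{2a(t,u_t,Y_t)}\,dW_t,\qquad Y_0=y_0, \tag{2.1}$$
where $a=\sigma^2/(2x^2)$ and $\beta=b/x-a$. The objective is
$$\begin{aligned}J(u)={}&\mathbb E\int_0^Tf(t,u_t,Y_t)\,dt+\int_0^\infty w(\mathbb P\{l(X_T)>z\})\,dz\\&+\int_0^T\!\!\int_0^\infty\Big(\varpi_+(\mathbb P\{\zeta(u_t)>z\})-\varpi_-(\mathbb P\{\zeta(u_t)<-z\})\Big)dz\,dt .\end{aligned}\tag{2.2}$$
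Put $\rho(y)=\cosh y$. The following assumptions hold throughout.

- **(H.1)** The functions $a,\beta,f$ are deterministic, Borel, continuous in $u$, and $C^2$ in $y$. We have $0<a_0\le a\le a_1$. The functions $a,\beta$ and their first two $y$-derivatives are bounded, and $|f|+|f_y|+|f_{yy}|\le C\rho$.
- **(H.2)** The function $\zeta:U\to\mathbb R$ is continuous. The utility $l\in C[0,\infty)\cap C^2(0,\infty)$ is concave and strictly increasing, with $l(0)=0$.
- **(H.3)** The distortions $\varpi_\pm,w\in C^1[0,1]$ are increasing and fix $0$ and $1$. Moreover, $w\in C^2(0,1)$ and $\int_0^1|w''|<\infty$.

**Remark 2.1.** Take $\zeta(u)=\zeta_+(u^+)-\zeta_-(u^-)$. Under the continuity assumptions on laws made in [14], (2.2) is the functional of that paper, including the undistorted reward $f$ of its Remark 2.7. We place no restriction on the law of $u_t$.

One further condition will be imposed only where stated. Write $a^{\max}(t,y)$ and $a^{\min}(t,y)$ for the extreme values of $a(t,\cdot,y)$, and set
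$$d_{t,y}(u,v)=|\beta(t,u,y)-\beta(t,v,y)|+|f(t,u,y)-f(t,v,y)|+|\zeta(u)-\zeta(v)|.$$

- **(H.4)** For every $R$ there is $C_R$ with the following property. For all $t,u$, all $|y|\le R$, and each $a^*\in\{a^{\max},a^{\min}\}$, some $v\in U$ satisfies $a(t,v,y)=a^*(t,y)$ and
$$d_{t,y}(u,v)\le C_R\,|a(t,u,y)-a^*(t,y)|.$$

**Remark 2.2.** Condition (H.4) holds if the volatility is uncontrolled. It also holds if $U$ is an interval, $a$ is $C^1$ in $u$ with $|a_u|$ bounded away from zero, and $\beta,f,\zeta$ are Lipschitz in $u$ near the two endpoints, uniformly in $t$ and in bounded $y$. Thus an $S$-shaped $\zeta$ with infinite slope at an interior point is allowed.

**Problem.** Let $\bar u$ maximize $J$ over $\mathcal U$, with state $\bar X=e^{\bar Y}$. Determine the regularity of the law $\mu$ of $\bar Y_T$.

Let $F$ be the distribution function of $\mu$, and let $S=1-F$. By Lemma 3.1, $S$ is continuous and takes values in $(0,1)$. Hence the sets
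$$O_{\rm cav}=\{y:w''(S(y))<0\},\qquad O_{\rm vex}=\{y:w''(S(y))>0\}$$
are open. Since $S(\bar Y_T)$ is uniformly distributed, their $\mu$-measures are the Lebesgue measures of $\{w''<0\}$ and $\{w''>0\}$.

**Theorem 2.3.** *Assume (H.1)–(H.4). For every optimal control, $F$ is locally Lipschitz on $O_{\rm cav}\cup O_{\rm vex}$. In particular, if $w''\neq0$ almost everywhere, then $\bar X_T$ has a density.*

**Theorem 2.4.** *Assume only (H.1)–(H.3). Every optimal control has the following properties.*

*(i) As $r\downarrow0$, $\mu([x-r,x+r])=O(r\ln(1/r))$, locally uniformly in $x\in O_{\rm cav}\cup O_{\rm vex}$.*

*(ii) The restriction of $\mu$ to $O_{\rm cav}$ is absolutely continuous.*

**Theorem 2.5.** *There are control problems with the following properties.*

*(i) For one choice of $U,a,\beta,f$ satisfying (H.1), with $\zeta=0$, and for all $l,w$ satisfying (H.2)–(H.3), every optimal law is singular on $O_{\rm vex}$.*

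*(ii) For a time-homogeneous problem satisfying (H.1)–(H.4), with $w(p)=p^2$, no optimal law has a continuous density.*

*(iii) For a problem satisfying (H.1)–(H.4), with $w(p)=p$ and $\zeta=0$, the optimal control is unique and $\mu$ is singular.*

*In (i) and (ii), an optimal control exists on a suitable filtered space. In (iii), it exists on every filtered space considered here.*

## 3. Proof of the Main Results

We first replace the distorted criterion by an expected utility whose curvature contains $\mu$. A large local mass of $\mu$ then forces the optimal volatility to an extreme value nearby. The last step shows that this prevents the local density from growing further.

Write
$$r_t=\sqrt{T-t},\qquad B(x,r)=[x-r,x+r],\qquad D(x,r)=\mu(B(x,r))/r .$$
Positive constants $c,C$ may depend on the data, on $\bar u$, and on the compact intervals under consideration. They never depend on $t,r,n,h$. The symbol $\asymp$ means comparability up to such constants. All moments of $\sup_t\rho(Y_t)$ are bounded uniformly over controls.

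The first lemma does not use optimality. Doubling estimates for nondivergence parabolic equations are due to Safonov and Yuan [19]. We give a direct proof that covers non-Markovian controls.

**Lemma 3.1.** *The measure $\mu$ has full support and no atoms. There are constants $j,L$ such that, for $x,y$ in a fixed bounded set, $0<r\le\sqrt T$, $t<T$, and any fixed $\theta>0$,*
$$D(x,r)\le C(1+|x-y|/r)^jD(y,r), \tag{3.1}$$
$$N_\theta(t,x):=\mathbb E\big[r_t^{-1}e^{-\theta(\bar Y_t-x)^2/r_t^2}\big]\asymp r_t^{-1}\mathbb P\{|\bar Y_t-x|\le Lr_t\}\asymp D(x,r_t). \tag{3.2}$$

**Proof:** Fix $\delta\in[0,T]$, and put $s=T-t+\delta$ and $Z_t=(\bar Y_t-x)/\sqrt s$. The drift of $s^{-k}\psi(Z_t)$ is $s^{-k-1}\mathcal L\psi(Z_t)$, where
$$\mathcal L\psi=k\psi+(z/2+\beta\sqrt s)\psi'+a\psi''.$$
For $\psi_1=e^{-z^2/(2a_0)}$ and a large integer $k$,
$$\mathcal L\psi_1/\psi_1\ge k+z^2/(2a_0)-C|z|-a_1/a_0\ge1 .$$
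For $\psi_2=(1+z^2)^{-k-1}$, we have $\mathcal L\psi_2/\psi_2\to-1$ as $|z|\to\infty$, uniformly in the coefficients.

For large $M$, therefore, $\mathcal L(M\psi_1-\psi_2)\ge0$ everywhere and $(M\psi_1-\psi_2)(Z_0)\ge0$. It follows that $\mathbb E\psi_2(Z_t)\le M\mathbb E\psi_1(Z_t)$ whenever $s>0$. Choose $L\ge1$ so that $M\psi_1\le\psi_2/2$ for $|z|>L$. Then
$$0<\mathbb E\psi_2(Z_t)\le2M\,\mathbb P\{|Z_t|\le L\}. \tag{3.3}$$

Taking $t=T$ and $\delta=r^2/L^2$ gives full support and, with $j=2k+2$,
$$\mu(B(x,\lambda r))\le C\lambda^j\mu(B(x,r)),\qquad\lambda\ge1 .$$
This implies (3.1). It also gives $\mu(\{x\})\le C\mu(B(x+2r,r))\to0$ as $r\downarrow0$.

Conditionally on $\mathcal F_t$, all moments of $(\bar Y_T-\bar Y_t)/r_t$ are bounded. Chebyshev's inequality gives, for $\lambda\ge1$,
$$\mathbb P\{|\bar Y_t-x|\le\lambda r_t\}\le2\mu(B(x,(\lambda+C)r_t))\le C\lambda^j\mu(B(x,r_t)).$$
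Summing over annuli bounds the first two quantities in (3.2) by $CD(x,r_t)$. Conversely, with $\delta=0$, Markov's inequality gives $\mathbb P\{|\bar Y_T-x|\le r_t\mid\mathcal F_t\}\le C\psi_2(Z_t)$. Together with (3.3), this proves the lower bounds. ∎

Put $\ell(y)=l(e^y)$. The terminal term of $J(u)$ is $\int_{\mathbb R}\ell'(y)w(\mathbb P\{Y_T>y\})dy$. Define
$$\phi(y)=\int_{-\infty}^y\ell'(x)w'(S(x))\,dx,$$
$$g(t,u,y)=f(t,u,y)+\int_0^{\zeta(u)^+}\varpi_+'(\mathbb P\{\zeta(\bar u_t)>z\})dz-\int_0^{\zeta(u)^-}\varpi_-'(\mathbb P\{\zeta(\bar u_t)<-z\})dz .$$
Then $\phi\in C^1$, and its second derivative is the measure
$$\phi''(dy)=\ell''w'(S)\,dy-\ell'w''(S)\,\mu(dy). \tag{3.4}$$
Concavity of $l$ gives $0<\ell'\le\ell\le C\rho$ and $\ell''\le\ell'$, so $|\ell''|\le2\ell'-\ell''$. Also, $\int|w''(S)|d\mu=\int_0^1|w''|$. Consequently,
$$|\phi(y)|+|\phi'(y)|+|\phi''|(B(y,1))\le C\rho(y). \tag{3.5}$$

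The next lemma is a form of Machina's local utility principle [15]. Related linearizations of control problems appear in [7, 18].

**Lemma 3.2.** *The control $\bar u$ maximizes*
$$\mathcal J(u)=\mathbb E\Big[\int_0^Tg(t,u_t,Y_t)dt+\phi(Y_T)\Big]$$
*over $\mathcal U$.*

**Proof:** Suppose first that $u=\bar u$ on $[0,\delta]$, where $\delta>0$. Partition the sample space into events $\Omega_1,\dots,\Omega_n\in\sigma(W_\delta)$ of probability $1/n$. Let $u^i$ equal $u$ on $\Omega_i$ and $\bar u$ elsewhere. Its state equals $Y$ on $\Omega_i$ and $\bar Y$ elsewhere. The terminal tail functions $S^i$ and $S^u$ satisfy
$$|S^i-S|\le\frac1n,\qquad\sum_i(S^i-S)=S^u-S,\qquad\sum_i|S^i-S|\le S^u+S .$$
Since $w'$ is uniformly continuous and $\int\ell'(S^u+S)dy<\infty$,
$$\sum_i\int\ell'\big(w(S^i)-w(S)\big)dy\longrightarrow\int\ell'w'(S)(S^u-S)dy=\mathbb E\phi(Y_T)-\mathbb E\phi(\bar Y_T).$$
The same calculation applies to the running distortions, integrated over $[0,T]\times[0,\max|\zeta|]$. The $f$-term is exactly additive. Hence
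$$0\ge\sum_i\big(J(u^i)-J(\bar u)\big)\longrightarrow\mathcal J(u)-\mathcal J(\bar u).$$
For general $u$, replace it by $\bar u$ on $[0,\delta]$ and let $\delta\downarrow0$, using the usual stability estimate for (2.1). ∎

We now regularize the linearized problem. Fix a smooth compactly supported cutoff $\chi$ equal to $1$ on $[-1,1]$. Let $a^n,\beta^n,g^n$ be mollifications in $(t,y)$, at scale $1/n$, of $a,\beta,\chi(y/n)g$, extended periodically in $t$. Let $\phi^n$ and $\mu^n$ be the corresponding mollifications of $\chi(y/n)\phi$ and $\mu$. Estimate (3.5) holds for $\phi^n$, uniformly in $n$.

A uniformly parabolic Bellman equation has a solution in $C_b^{1,2}([0,T]\times\mathbb R)$ if the control set is compact, the terminal data are in $C_b^3$, and the coefficients are bounded and continuous together with one time derivative and two space derivatives [9, Theorem IV.4.2]. Thus there is such a solution of
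$$V^n_t+\max_{u\in U}H^n(t,u,y)=0,\qquad V^n(T,\cdot)=\phi^n,\qquad H^n=a^nV^n_{yy}+\beta^nV^n_y+g^n. \tag{3.6}$$
Set $\Delta^n(t,u,y)=\max_vH^n(t,v,y)-H^n(t,u,y)\ge0$. This function is bounded and continuous. On each interval of a time partition, use a Borel selection of a maximizer of $H^n$ at the left endpoint and the state at that time. Refining the partition shows that
$$\inf_{u\in\mathcal U}\mathbb E\int_0^T\Delta^n(t,u_t,Y_t)\,dt=0. \tag{3.7}$$
This argument applies to both the original and the mollified dynamics, from any initial time and state.

Fix a compact interval $I$ contained in $O_{\rm cav}$ or in $O_{\rm vex}$. Put
$$(\kappa,a^*)=(1,a^{\max})\ \text{ in the first case},\qquad(\kappa,a^*)=(-1,a^{\min})\ \text{ in the second}.$$
The next lemma converts terminal mass into curvature of the value function.

**Lemma 3.3.** *For $t<T$ and $y\in\mathbb R$,*
$$|V^n_y|\le C\rho(y),\qquad|V^n_{yy}|\le C\rho(y)/r_t. \tag{3.8}$$
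*For all sufficiently large $n$, all $t<T$, and all $y\in I$,*
$$\kappa V^n_{yy}(t,y)\ge c\,r_t^{-1}\mu^n(B(y,2r_t))-C. \tag{3.9}$$

**Proof:** By Itô's formula and (3.7), $V^n$ is the value function of the mollified problem. Comparing two initial states under the same control gives $|V^n_y|\le C\rho$.

We use the following linear estimate. Let $\Theta\in C([0,T];L^2)\cap L^2(0,T;H^1)$ be a weak solution on $[0,T]\times\mathbb R$ of
$$\Theta_t+(A\Theta_y+B_1\Theta+G_1)_y+B_2\Theta_y+B_3\Theta+G_2=0,$$
with measurable coefficients satisfying $a_0\le A\le a_1$ and $|B_i|,|G_i|\le K$. Then
$$\begin{gathered}\Big|\Theta(t,y)-\int\Gamma(t,y;x)\Theta(T,x)dx\Big|\le C,\\ \frac c{r_t}e^{-C(x-y)^2/r_t^2}\le\Gamma(t,y;x)\le\frac C{r_t}e^{-c(x-y)^2/r_t^2},\end{gathered}\tag{3.10}$$
with constants depending only on $a_0,a_1,K,T$.

For $G_i=0$, this is Aronson's representation with its Gaussian bounds [3, Theorem 10]. The remaining part of $\Theta$ has zero terminal data. The energy inequality with weights $e^{-|y-y_1|}$ bounds its local $L^2$ norms uniformly in $y_1$. After extending it by zero beyond $T$, the local boundedness theorem [4] bounds it pointwise.

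Following Kruzhkov's one-dimensional method [13], we differentiate (3.6) into divergence form. Fix $n$, and put
$$z=\big(V^n(t,y+h)-V^n(t,y)\big)/h,\qquad\eta=z_y .$$
Difference quotients of $\max_u(a^n\gamma+\beta^np+g^n)$ with respect to $\gamma$ lie in $[a_0,a_1]$. Subtracting (3.6) at the two points therefore gives
$$z_t+A\eta_y+\mathcal R=0,\qquad a_0\le A\le a_1,\qquad|\mathcal R|\le C(|\eta|+|V^n_{yy}|+\rho).$$
The function $V^n_{yy}$ is bounded and continuous, and $\rho\to\infty$ at infinity. Hence $|V^n_{yy}-\eta|\le\rho$ everywhere when $h$ is small. We can then write $\mathcal R=B_0\eta+G$, with $|B_0|\le C$ and $|G|\le C\rho$. In distributions,
$$\eta_t+(A\eta_y+B_0\eta+G)_y=0 .$$

Since $|\rho'/\rho|\le1$, estimate (3.10) applies to $\Theta=\eta/\rho$. The factor $\rho(y)/\rho(x)$ lies between $e^{-|x-y|}$ and $e^{|x-y|}$, so it can be absorbed into the Gaussian bounds. Letting $h\downarrow0$, we obtain, for either sign,
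$$\begin{aligned}\pm V^n_{yy}(t,y)\ge{}&\frac c{r_t}\int e^{-C(x-y)^2/r_t^2}(\pm\phi^n_{xx})^+dx\\&-\frac C{r_t}\int e^{-c(x-y)^2/r_t^2}(\pm\phi^n_{xx})^-dx-C\rho(y).\end{aligned}$$
Together with (3.5), this proves (3.8).

By (3.4), $\kappa\phi^n_{xx}\ge c\mu^n-C$ on a fixed neighborhood of $I$ for large $n$. For $y\in I$, the complement of that neighborhood contributes a bounded amount to the second Gaussian term, by (3.5). This proves (3.9). ∎

To return to the original coefficients, put
$$\varepsilon^n(t,y)=\max_u\big(|a^n-a||V^n_{yy}|+|\beta^n-\beta||V^n_y|+|g^n-g|\big).$$
By (3.8), $\varepsilon^n\le C\rho/r_t$. For almost every $t$, it tends to zero locally uniformly in $y$. This follows from Lebesgue differentiation of the coefficients as functions of $t$ with values in $C(U\times[-R,R])$.

Itô's formula now gives, for the solution of (2.1) started at $y$,
$$\mathbb E\Big[V^n(\tau,Y_\tau)+\int_0^\tau g\,dt\Big]=V^n(0,y)-\mathbb E\int_0^\tau\Delta^n(t,u_t,Y_t)dt+o(1). \tag{3.11}$$
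The error tends to zero as $n\to\infty$, uniformly over controls, stopping times $\tau\le T$, and bounded $y$. For $\tau=T$ and $y=y_0$, the left side is $\mathcal J(u)+o(1)$, again uniformly. Lemma 3.2 and (3.7) imply
$$\mathbb E\int_0^T\Delta^n(t,\bar u_t,\bar Y_t)\,dt\longrightarrow0. \tag{3.12}$$

We measure the distance from extremal volatility by
$$e_t=\kappa\big(a^*(t,\bar Y_t)-a(t,\bar u_t,\bar Y_t)\big)\in[0,a_1].$$

**Lemma 3.4.** *For almost every $(t,\omega)$ with $\bar Y_t\in I$,*
$$e_tD(\bar Y_t,r_t)\le C. \tag{3.13}$$
*Under (H.4), there is also a constant $K_0$ such that, for almost every such $(t,\omega)$,*
$$D(\bar Y_t,r_t)>K_0\quad\Longrightarrow\quad e_t=0. \tag{3.14}$$

**Proof:** Along a subsequence, $\Delta^n(t,\bar u_t,\bar Y_t)+2\varepsilon^n(t,\bar Y_t)\to0$ almost everywhere. Fix such a point with $y=\bar Y_t\in I$. For any $v$ attaining $a^*(t,y)$,
$$\Delta^n+2\varepsilon^n\ge e_t\,\kappa V^n_{yy}-Cd_{t,y}(\bar u_t,v).$$
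For large $n$, $\mu^n(B(y,2r_t))\ge\mu(B(y,r_t))$. Hence (3.9) gives
$$e_t\big(cD(y,r_t)-C\big)\le Cd_{t,y}(\bar u_t,v).$$
The right side is bounded, which proves (3.13). Under (H.4), we can choose $v$ so that it is at most $Ce_t$. This proves (3.14). ∎

We next follow the local mass forward in time, using a Gaussian kernel with frozen coefficient, as in the parametrix method. Let $I_0$ be a compact interval in the interior of $I$. For $x\in I_0$, define
$$\Lambda_t=\int_t^Ta^*(s,x)\,ds,\qquad p(t,y)=\Lambda_t^{-1/2}e^{-(y-x)^2/(4\Lambda_t)},\qquad m(t,x)=\mathbb Ep(t,\bar Y_t).$$
With $\theta=1/(16a_1)$, we have
$$\begin{gathered}r_t^2|p_y|+r_t^3|p_{yy}|\le Ce^{-2\theta(y-x)^2/r_t^2},\\ p_{yy}\ge0\quad\text{if }|y-x|\ge\sqrt{2a_1}\,r_t.\end{gathered}\tag{3.15}$$

**Lemma 3.5.** *Uniformly in $x\in I_0$, $m(t,x)\asymp D(x,r_t)$. The function $m(\cdot,x)$ is locally absolutely continuous on $[0,T)$, and almost everywhere*
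$$\big|\partial_tm+\kappa\,\mathbb E[e_tp_{yy}(t,\bar Y_t)]\big|\le Cm/r_t. \tag{3.16}$$

**Proof:** The comparison follows from (3.2) and $a_0r_t^2\le\Lambda_t\le a_1r_t^2$. Since $p_t+a^*(t,x)p_{yy}=0$, Itô's formula gives
$$\partial_tm=\mathbb E\big[-\kappa e_tp_{yy}+\big(a^*(t,\bar Y_t)-a^*(t,x)\big)p_{yy}+\beta p_y\big].$$
The function $a^*$ is Lipschitz in space. By (3.15) and (3.2), the last two terms contribute at most $CN_\theta/r_t\le Cm/r_t$ in absolute value. ∎

We can now prove the two regularity theorems.

**Proof of Theorem 2.3:** Let $I_1$ be a compact interval in the interior of $I_0$. Choose $t_0<T$ so that the $r_{t_0}$-neighborhood of $I_1$ lies in $I_0$, and the $\sqrt{2a_1}\,r_{t_0}$-neighborhood of $I_0$ lies in $I$.

By (3.1), there is $K_1$ such that, for $t\ge t_0$ and $x\in I_0$,
$$m(t,x)\ge K_1\quad\Longrightarrow\quad D(y,r_t)>K_0\ \text{ for all }|y-x|\le\sqrt{2a_1}\,r_t .$$
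In that situation, (3.14) and (3.15) show that $e_t$ vanishes wherever $p_{yy}$ is negative. Thus
$$\kappa\,\partial_tm\le Cm/r_t\qquad\text{for almost every }t\ge t_0\text{ with }m(t,x)\ge K_1. \tag{3.17}$$
Put $Q=\exp(C\int_0^Tr_t^{-1}dt)<\infty$.

*The concave case.* Here $\kappa=1$, and (3.17) gives $m(t,x)\le Q\max\{K_1,m(t_0,x)\}\le C$ for $t\ge t_0$.

*The convex case.* Here (3.17) says that a large local density persists. For $y\in I_0$ and $t_1\ge t_0$,
$$m(t_1,y)>QK_1\quad\Longrightarrow\quad m(t,y)\ge m(t_1,y)/Q\ \text{ for all }t\in[t_1,T). \tag{3.18}$$
Let $x\in I_1$, and suppose that $m(t_1,x)\ge K_2$. By (3.1), $m(t_1,y)\ge cK_2$ for every $y\in B(x,r_{t_1})$. Fix $K_2$ large enough that (3.18) then implies
$$D(y,r_t)>K_0\qquad\text{for all }y\in B(x,r_{t_1})\text{ and }t\in[t_1,T).$$
The volatility is therefore minimal on the fixed interval $B(x,r_{t_1})$ at almost all later times. By (3.15) and (3.2),
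$$\mathbb E[e_t|p_{yy}|]\le Cr_t^{-2}e^{-\theta r_{t_1}^2/r_t^2}N_\theta(t,x)\le Cr_{t_1}^{-2}m(t,x).$$
Now (3.16) gives $\partial_tm\le C(r_{t_1}^{-2}+r_t^{-1})m$. Since $T-t_1=r_{t_1}^2$, it follows that $m(t,x)\le Cm(t_1,x)$ on $[t_1,T)$.

Take $t_1$ to be the first time in $[t_0,T)$ at which $m(\cdot,x)\ge K_2$, if there is one. Then $m(t_1,x)\le\max\{K_2,m(t_0,x)\}$. So $m$ is bounded on $[t_0,T)\times I_1$.

In both cases, $D(x,r)\le C$ for $x\in I_1$ and $r\le r_{t_0}$. The intervals were arbitrary, so $F$ is locally Lipschitz on $O_{\rm cav}\cup O_{\rm vex}$. If $w''\ne0$ almost everywhere, this set carries $\mu$. ∎

**Proof of Theorem 2.4:** (i) Let $x\in I_0$. On $\{\bar Y_t\in I\}$, (3.13) and (3.1) give
$$e_t\le C(1+|\bar Y_t-x|/r_t)^j/D(x,r_t).$$
On the complementary event, $|p_{yy}|\le C$. Thus (3.15) and (3.2) yield $\mathbb E[e_t|p_{yy}|]\le Cr_t^{-2}$. By (3.16),
$$\partial_tm\le Cr_t^{-2}+Cr_t^{-1}m .$$
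Gronwall's inequality gives $m(t,x)\le C\big(1+\ln(T/r_t^2)\big)$, as required.

(ii) Let $I\subset O_{\rm cav}$. Fix $t_1<T$, allow constants to depend on it, and put
$$\tau=\inf\{t\ge t_1:\bar Y_t\notin I_0\}\wedge T .$$
For $0<h\le1$, let $Y^\pm$ solve (2.1) with the control $\bar u$ and the initial states $y_0\pm h$. Write $\xi^\pm=Y^\pm-\bar Y$. The usual flow estimates under (H.1) give, for every $q\ge2$,
$$\mathbb E\sup_t|\xi_t^\pm|^q\le C_qh^q,\qquad\mathbb E\sup_t|\xi_t^++\xi_t^-|^2\le Ch^4 .$$
Moreover, $\xi^+$ solves a linear homogeneous equation with bounded coefficients. Hence $\xi^+>0$ and $\mathbb E[h/\xi_T^+]\le C$.

Consider the Taylor remainders
$$R_n^\pm=V^n(\tau,Y^\pm_\tau)-V^n(\tau,\bar Y_\tau)-V^n_y(\tau,\bar Y_\tau)\xi^\pm_\tau .$$
Add (3.11) for $Y^+$ and $Y^-$, and subtract twice (3.11) for $\bar Y$. The $\Delta^n$-terms for $Y^\pm$ can be dropped, and the one for $\bar Y$ tends to zero by (3.12). The second difference of $V^n(0,\cdot)$ is $O(h^2)$ by (3.8). The flow estimates control the terms involving $g$ and $V^n_y$. We obtain
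$$\limsup_{n\to\infty}\mathbb E(R_n^++R_n^-)\le Ch^2 .$$

We also have
$$R_n^\pm\ge-C\big(\rho(\bar Y_\tau)+\rho(Y_\tau^\pm)\big)|\xi_\tau^\pm|^2 .$$
If $\tau=t_1$, this follows from (3.8). Otherwise $\bar Y_\tau\in I_0$. In that case, use $V^n_{yy}\ge-C$ on $[0,T]\times I$ when $Y_\tau^\pm\in I$. When $Y_\tau^\pm\notin I$, the quantity $|\xi_\tau^\pm|$ is bounded below, and the gradient estimate suffices.

The negative parts of both remainders thus have expectation $O(h^2)$. Fatou's lemma gives
$$\mathbb E\big[\mathbf 1_{\{\tau=T\}}\max\{R_h,0\}\big]\le Ch^2,\qquad R_h=\int_0^{\xi_T^+}\big(\phi'(\bar Y_T+s)-\phi'(\bar Y_T)\big)ds. \tag{3.19}$$

By the differentiation theorem for measures, the singular part of $\mu$ is carried by $\Sigma=\{y:\lim_{r\downarrow0}D(y,r)=\infty\}$. For $y\in\Sigma\cap I_0$, (3.4) and (3.1) give
$$\frac{\phi'(y+s)-\phi'(y)}s\ge cD(y,s/2)-C\longrightarrow\infty\qquad(s\downarrow0).$$
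As $h\downarrow0$, $\xi_T^+\to0$ in probability and $h/\xi_T^+$ is tight. Hence $R_h/h^2\to\infty$ in probability on $\{\tau=T,\ \bar Y_T\in\Sigma\}$. By (3.19), this event is null. Letting $t_1\uparrow T$ gives $\mu(\Sigma\cap\operatorname{int}I_0)=0$, which proves (ii). ∎

## 4. Application

We first return to the investment problem. The three examples after it prove Theorem 2.5.

**Example 4.1.** In Example 1.1,
$$a=\tfrac12\sigma_0^2\pi^2,\qquad\beta=\iota+\vartheta\pi-\nu-a,\qquad f=(\nu e^y)^\alpha,\qquad\zeta=0 .$$
Condition (H.1) holds. Moving $\pi$ to an endpoint while keeping $\nu$ fixed verifies (H.4). Let $l$ satisfy (H.2), and take the inverse-$S$-shaped distortion
$$w(p)=\tfrac12p^3+\tfrac12\big(1-(1-p)^3\big).$$
Then $w''(p)=3(2p-1)$. By Theorem 2.3, every optimal terminal wealth has a density on $(0,\infty)$, and this density is locally bounded away from the median.

**Example 4.2 (Optimality forces singularity).** Let $(\lambda_k)_{k\ge1}$ be a real sequence, and put $t_k=T-T/k!$. Set $\lambda(t)=\lambda_k$ on $[t_k,t_{k+1})$ and $\epsilon(t)=1/(1+|\lambda(t)|)$. Consider
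$$U=[0,1],\qquad a=1+\epsilon(t)u,\qquad\beta=\zeta=0,\qquad f=\lambda(t)\epsilon(t)u. \tag{4.1}$$
Condition (H.1) holds, and $\lambda(t)$ is the marginal price of $a$. Let $l,w$ satisfy (H.2)–(H.3).

An optimal control exists on a suitable space. To see this, consider the laws of continuous martingales starting at $y_0$ for which $Y_t^2-2t$ is a submartingale and $Y_t^2-2\int_0^t(1+\epsilon)ds$ is a supermartingale. This set contains every controlled law. It has uniform exponential moments and is tight and weakly closed. The running reward equals
$$\sum_k\lambda_k\Big(\tfrac12\mathbb E(Y_{t_{k+1}}-Y_{t_k})^2-(t_{k+1}-t_k)\Big),$$
whose $k$th term is at most $t_{k+1}-t_k$ in absolute value. Thus $J$ is weakly continuous and attains its maximum. On the canonical space of a maximizer, recover $u$ from $\langle Y\rangle$ and put $W=\int(2a)^{-1/2}dY$.

*Claim. Let $\bar u$ be any optimal control for (4.1), on any space. If $F$ has a finite positive derivative at $x\in O_{\rm vex}$, then $-\phi''(x)$ is not a subsequential limit of $(\lambda_k)$.*

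Suppose that $\lambda_k\to\lambda_*=-\phi''(x)$ along a subsequence. Write $r=r_{t_k}$ and $\Omega'=\{|\bar Y_{t_k}-x|\le Lr\}$. By (3.2), $\mathbb P(\Omega')\asymp r$. For $i=0,1$, let $u^i$ equal $i$ on $[t_k,T]\times\Omega'$ and $\bar u$ elsewhere. Under each of $\bar u,u^0,u^1$, the exponential martingale inequality gives
$$\mathbb P(\Omega'\cap\{|Y_T-x|\ge s\})\le Cre^{-cs^2/r^2},\qquad s\ge0. \tag{4.2}$$

Let $q$ be the second-order Taylor polynomial of $\phi$ at $x$. By (4.2) and (3.5), $\mathbb E[\mathbf 1_{\Omega'}|\phi-q|(Y_T)]=o(r^3)$. Itô's formula gives
$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\Omega'}\Big(q(Y_T)+\int_{t_k}^Tf\,dt\Big)\Big]={}&\mathbb E\big[\mathbf 1_{\Omega'}\big(q(\bar Y_{t_k})-\lambda_*r^2\big)\big]\\&+\mathbb E\Big[\mathbf 1_{\Omega'}\int_{t_k}^T(\lambda(t)-\lambda_*)\epsilon(t)u_t\,dt\Big].\end{aligned}$$
The last term is $o(r^3)$, because $\lambda_k\to\lambda_*$ and $T-t_{k+1}=o(r^2)$. Therefore $\mathcal J(u^i)-\mathcal J(\bar u)=o(r^3)$.

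Put $\delta_i(y)=\mathbb P\{Y^i_T>y\}-S(y)$. By (4.2), $|\delta_i(y)|\le Cre^{-c(y-x)^2/r^2}$. Optimality gives
$$0\ge J(u^i)-J(\bar u)=o(r^3)+\int\ell'\big(w(S+\delta_i)-w(S)-w'(S)\delta_i\big)dy .$$
On a fixed neighborhood of $x$, the integrand is at least $c\delta_i^2$ for small $r$. The rest of the integral is $o(r^3)$. Hence $\|\delta_i\|_2^2=o(r^3)$. For every $M\ge1$,
$$\int|y-x||\delta_i|\,dy\le C(Mr)^{3/2}\|\delta_i\|_2+Cr^3e^{-cM^2},$$
so this integral is also $o(r^3)$. On the other hand,
$$\int(y-x)(\delta_1-\delta_0)dy=\tfrac12\mathbb E\big[(Y^1_T-x)^2-(Y^0_T-x)^2\big]=\mathbb P(\Omega')\int_{t_k}^T\epsilon\,dt\ge cr^3 .$$
This contradiction proves the claim.

Now let $(\lambda_k)$ enumerate the rationals. Every real number is a subsequential limit, so $F'=0$ almost everywhere on $O_{\rm vex}$. This proves Theorem 2.5(i).

If $w''\ne0$ almost everywhere, Theorem 2.4 then identifies the Lebesgue decomposition of every optimal law in this example. Its absolutely continuous part is $\mu|_{O_{\rm cav}}$, and its singular part is $\mu|_{O_{\rm vex}}$.

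**Example 4.3 (A discontinuous density).** Take $\lambda_k\equiv0$ in (4.1), with $l(x)=\sqrt x$ and $w(p)=p^2$. The problem is time-homogeneous and satisfies (H.4), so $F$ is locally Lipschitz on $\mathbb R$.

The function $\phi'(y)=e^{y/2}S(y)$ is positive and tends to zero at both infinities. Let $x$ be a maximum point. If $F$ were differentiable at $x$, we would have $\phi''(x)=0$ and $F'(x)=S(x)/2>0$. The claim excludes this. Thus $F\notin C^1$, which proves Theorem 2.5(ii).

**Example 4.4 (No distortion).** Here we make a singular diffusion, in the spirit of [8], uniquely optimal. The singularity test is the one familiar from Riesz products.

Let $T=5$, $M=200$, and $t_k=5(1-M^{-2k})$ for $k\ge0$. Take $U=[-1,1]$, $a=2+u$, $\beta=\zeta=0$, $l(x)=\sqrt x$, $w(p)=p$, and
$$f(t,u,y)=-\tfrac14(2+u)e^{y/2}-M^{-2k}\big(u-\cos(M^ky)\big)^2,\qquad t\in[t_k,t_{k+1}).$$
Conditions (H.1)–(H.4) hold. By Itô's formula,
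$$J(u)=e^{y_0/2}-\sum_kM^{-2k}\,\mathbb E\int_{t_k}^{t_{k+1}}\big(u_t-\cos(M^kY_t)\big)^2dt .$$
The feedback $\bar u_t=\cos(M^k\bar Y_t)$ gives a Lipschitz equation on each interval. Its strong solution extends to $T$ as an $L^2$-bounded martingale. This feedback is the unique optimal control.

Condition on $\mathcal F_{t_k}$, and put $Z_s=M^k\bar Y_{t_k+sM^{-2k}}$ for $0\le s\le5(1-M^{-2})$. Its generator is $(2+\cos z)\partial_z^2$. The conditional means $m_1$ and $m_2$ of $\cos Z_s$ and $\cos^2Z_s$ satisfy
$$m_1'=-2m_1-m_2,\qquad m_2'\ge2-12m_2 .$$
Hence $m_2\ge1/7$ for $s\ge1$, and $m_1\le-1/15$ for $s\ge4$.

Put $\eta_k=M^k|\bar Y_{t_{k+1}}-\bar Y_{t_k}|$, so that $\mathbb E[\eta_k^2\mid\mathcal F_{t_k}]\le30$. The variables
$$\xi_k=\cos(M^k\bar Y_{t_{k+1}})+\eta_k/(M-1)$$
are $\mathcal F_{t_{k+1}}$-measurable and bounded in $L^2$. They satisfy
$$\mathbb E[\xi_k\mid\mathcal F_{t_k}]\le-\tfrac1{15}+\tfrac6{199}<-\tfrac1{30}.$$
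Since the cosine is $1$-Lipschitz,
$$\sum_{k<n}\cos(M^k\bar Y_T)\le\sum_{k<n}\xi_k+\sum_{i\ge n}M^{n-i}\eta_i .$$
The last sum has bounded expectation. The weak law for martingale differences therefore gives $\mu(E_n)\to1$, where
$$E_n=\Big\{y:\frac1n\sum_{k<n}\cos(M^ky)\le-\frac1{30}\Big\}.$$
By orthogonality, $E_n$ has Lebesgue measure $O(1/n)$ in each bounded interval. Thus $\mu$ is singular. This proves Theorem 2.5(iii), and it is also an explicit counterexample to [14, Remark 2.5(ii)].

## 5. Concluding Remarks

Under (H.1)–(H.4), the density asserted in [14] for every control does exist for every optimal control, provided that $w''\ne0$ almost everywhere. The two signs of curvature act differently. On concave ranks, a large local density cannot grow by more than a fixed factor. On convex ranks it persists, and this locks the volatility at its minimum on a whole interval. Example 4.2 shows that an unbounded price of volatility can defeat the second mechanism.

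Several questions remain open. Theorem 2.3 gives no bound on the density at an inflection rank of $w$. Condition (H.3), like its counterpart in [14], excludes weights with infinite slope at $0$ or $1$. Finally, we have not proved that the optima in Examples 4.2 and 4.3 are attained in the Brownian filtration, although the conclusions apply to any optimizer in that filtration.
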